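# When is the no-backward condition generic? Gaussian and exponential obstructions in linear causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Risk Minimization (`IndRM`), due to Schur, Saengkyongam and Peters, identifies the parents of a target $Y$ if no set containing a descendant of $Y$ is independent of its regression residual. We determine how far the genericity of this "no-backward" condition extends in linear structural causal models. The noises are independent and have fixed densities with finite variance, and the density of the target noise has bounded variation. For every acyclic graph and almost every choice of coefficients, a descendant-containing set has an independent residual in exactly two cases: a graphically specified collection of noises is Gaussian, or a second such collection is exponential and satisfies a sign and an observability condition.

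The second case shows that an identifiability witness alone does not imply genericity. If all noises are exponential, all variables are observed, and the coefficients are drawn independently from symmetric densities, population `IndRM` succeeds with probability exactly $2^{-k}$. Here $k$ counts the children of $Y$ that do not descend from another child. The main tool is a rigidity theorem for planar distributions that admit an additive-noise representation in uncountably many directions.

## 1 Introduction and Related Work

Schur, Saengkyongam and Peters [11] recover the parents $\mathrm{PA}(Y)$ of an additive-noise target from the residuals $r_S=Y-\mathbb E[Y\mid S]$. They keep the candidate sets with $r_S\perp\!\!\!\perp S$, minimize $\mathbb E[r_S^2]$, and then minimize $|S|$. The minimizers are called `IndRM`-sets. Their identifiability theorem rests on the *no-backward condition*: $r_S\not\perp\!\!\!\perp S$ whenever $S$ contains a descendant of $Y$.

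They justify this condition through *witnesses*. If a covariance measuring residual dependence is analytic on a connected parameter space and nonzero in one model, then it is nonzero almost everywhere [11, Proposition 3.4]. A latent extension property transfers witnesses from two variables to larger graphs [11, Theorem 3.6]. Their multivariate linear non-Gaussian example is conditional on analyticity. This leaves open for which noise laws the conclusion actually holds. We answer that question for linear models under one bounded-variation assumption.

LiNGAM identifiability [14] compares linear models with linear models, whereas $\mathbb E[Y\mid S]$ may be nonlinear. The results of [8, 15] allow a nonlinear backward regression, but they concern two variables and use differential equations for smooth log-densities. Their multivariate extension [10] compares models for the whole graph. The closest local result besides [11] is [2, Proposition 1]. It excludes sets containing a child when all covariates are neighbors of $Y$ and the model is an identifiable restricted additive-noise model. Exponential noise also defeats a linear conditional-risk statistic in [13], for a different reason.

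Our exponential example rests on a classical fact: the minimum and the difference of independent exponential variables are independent. Ferguson [6] and Crawford [5] proved converses for this fixed pair of statistics. Kagan and Wesołowski [9] characterized normality by conditional normality of linear forms in two independent variables. In our converse, neither the regression function nor the residual law is prescribed, and any number of variables may be integrated out. One step resembles the derivation of the local Maxwellian solutions of the Boltzmann equation [3], with an edge coefficient playing the role of time and with an unknown velocity profile.

**Contributions.**

1. We give a necessary and sufficient graphical criterion for residual independence of a descendant-containing set in a linear model. It holds for almost all coefficients if the noises have densities and finite variances and one relevant density has bounded variation (Theorem 3.2).
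2. We show that linear models with exponential noise have witnesses and yet violate the no-backward condition on whole orthants of coefficients (Corollary 3.3, Example 1).
3. For nonlinear target mechanisms with linear downstream effects, we show that the Gaussian and exponential laws remain the only exceptional target noises with finite variance and a density of bounded variation (Proposition 3.4).

## 2 Linear SCM with Fixed Noise Laws

**Setting 1.** *Let $G$ be a finite directed acyclic graph with target node $Y$, and consider the structural causal model (SCM)*
$$V_j:=\sum_{k\in\mathrm{PA}(j)}b_{jk}V_k+N_j .$$
*The noises are independent and centered, and have finite variances and Lebesgue densities. Their laws are fixed, and the parameter is the vector $B$ of edge coefficients. Write $Y=V_Y$ and $\epsilon=N_Y$.*

We identify a set $S$ of non-target nodes with its random vector. Descendants are strict. A density is *BV* if it has a version of bounded variation on $\mathbb R$. Every bounded unimodal density is BV, so jumps and bounded supports are allowed.

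A law is *exponential* if it is the law of $c+\mu E$, where $E$ is standard exponential and $\mu\ne0$ has either sign. For an exponential noise we write $N_j=\mu_j(E_j-1)$.

Put $\mathrm{Fa}(j)=\{j\}\cup\mathrm{PA}(j)$ and $\bar S=S\cup\{Y\}$. Let $\mathrm{An}(\bar S)$ consist of $\bar S$ and its ancestors.

**Definition 2.1.** *Let $C_S$ consist of $Y$ and its children in $\mathrm{An}(\bar S)$. Let $H_S$ and $J_S$ be the smallest sets such that $Y\in H_S$ and:*

- *if $j\in\mathrm{An}(\bar S)$ and $\mathrm{Fa}(j)$ meets $H_S$, then $j\in J_S$;*
- *if $j\in J_S$, then $\mathrm{Fa}(j)\setminus S\subseteq H_S$.*

The set $J_S\supseteq C_S$ collects the mechanisms needed to compute the law of $Y$ given $S$, known as the requisite nodes [12]. Our criterion uses two conditions.

**(Gauss)** $N_j$ is Gaussian for every $j\in J_S$.

**(Exp)** For every $j\in C_S$, the noise $N_j$ is exponential and $\mathrm{Fa}(j)\subseteq\bar S$. Moreover, $b_{jY}\mu_Y\mu_j<0$ for every $j\in C_S\setminus\{Y\}$.

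## 3 Identifiability

We first check that either condition produces an independent residual.

**Lemma 3.1.** *In Setting 1, each of (Gauss) and (Exp) implies $r_S\perp\!\!\!\perp S$.*

*Proof.* The density of $V_{\mathrm{An}(\bar S)}$ has one factor for each node. The factors indexed by $J_S$ involve only $H_S\cup S$, and the others do not involve $H_S$. The conditional density of $V_{H_S}$ given $S=s$ is therefore proportional to the product over $J_S$. Under (Gauss), it is Gaussian with a covariance that does not depend on $s$.

Now suppose that the first sentence of (Exp) holds and that $b_{jY}\neq0$ for $j\in C_S\setminus\{Y\}$. Then $H_S=\{Y\}$ and $J_S=C_S$. Put $\lambda_Y=1/\mu_Y$, and $\lambda_j=-b_{jY}/\mu_j$ for the children. We have $E_j=\lambda_j(Y-c_j(S))$ with affine functions $c_j$, so
$$p(y\mid s)\ \propto\ \exp\Big(-y\sum_{j\in C_S}\lambda_j\Big)\prod_{j\in C_S}\mathbf 1\{\lambda_j(y-c_j(s))>0\}.\tag{1}$$
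The sign condition says that all $\lambda_j$ have the same sign. In that case (1) is an exponential density on a half-line, and only its endpoint depends on $s$. □

The main result is the converse.

**Theorem 3.2 (Generic residual independence).** *Assume Setting 1. Let $S$ contain a descendant of $Y$, and suppose that at least one $N_j$ with $j\in C_S$, for example $\epsilon$, has a BV density. Then, for Lebesgue-a.e. $B$,*
$$r_S\perp\!\!\!\perp S\quad\Longleftrightarrow\quad\text{(Gauss) or (Exp) holds.}$$

The proof is in Appendix A.4. Since $S$ is arbitrary, the theorem covers hidden variables. In particular, if $\epsilon$ has a BV density that is neither Gaussian nor exponential, then the no-backward condition holds for a.e. $B$, whatever the graph and the other noise densities.

This removes the analyticity hypothesis from the multivariate example in [11, Section 3.1]. There the target noise is the sum of a Gaussian variable and an independent multiple of a non-Gaussian one. Its density is positive and BV, and it is non-Gaussian when the multiple is nonzero [4]. For noises with densities, the theorem also contains the almost-everywhere conclusion of [11, Proposition 3.7(i)].

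"Almost every" cannot be replaced by "every". Up to centering, take $Y=\log E_0$ and $D=-Y+\log E_1$. Then $Y+\log(1+e^D)=\log(E_0+E_1)$ is independent of $D$. This is one of the known smooth exceptions [10, 15].

### 3.1 Consequences for `IndRM`

Call a child $j$ of $Y$ *first* if none of its parents is a descendant of $Y$. Call the edge $Y\to j$ *reversible* if $\epsilon$ and $N_j$ are both Gaussian, or are both exponential with $b_{jY}\mu_Y\mu_j<0$.

**Corollary 3.3.** *Assume Setting 1, let $\epsilon$ have a BV density, and let all non-target variables be candidates. For a.e. $B$:*

*(i) If no edge from $Y$ to a first child is reversible, then the no-backward condition holds and $\mathrm{PA}(Y)$ is the unique `IndRM`-set.*

*(ii) Otherwise, every `IndRM`-set contains a descendant of $Y$.*

*Proof.* As in [11, Lemma 3.2], a set $S$ without descendants has risk
$$\operatorname{Var}\epsilon+\mathbb E\operatorname{Var}\Big(\sum_k b_{Yk}V_k\,\Big|\,S\Big).$$
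If all coefficients are nonzero, the second term vanishes exactly when $\mathrm{PA}(Y)\subseteq S$, because $V$ has a density.

(i) Let $S$ contain a descendant. The topologically earliest descendant of $Y$ in $\mathrm{An}(\bar S)$ is a first child and lies in $C_S$. Either (Gauss) or (Exp) would make its edge reversible, so Theorem 3.2 excludes $S$. Since $r_{\mathrm{PA}(Y)}=\epsilon$, the risk formula gives the claim.

(ii) Let $Y\to j$ be reversible with $j$ first, and take $S=(\mathrm{Fa}(Y)\cup\mathrm{Fa}(j))\setminus\{Y\}$. Then $J_S=C_S=\{Y,j\}$, and Lemma 3.1 applies. In the Gaussian and exponential cases the risk is, respectively,
$$\Big(\frac1{\operatorname{Var}\epsilon}+\frac{b_{jY}^2}{\operatorname{Var}N_j}\Big)^{-1}\qquad\text{and}\qquad\Big(\frac1{|\mu_Y|}+\frac{|b_{jY}|}{|\mu_j|}\Big)^{-2}.$$
Both values are below $\operatorname{Var}\epsilon$, so no set without descendants is optimal. □

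Suppose that all noises are exponential and that the coefficients are drawn independently from densities symmetric about zero. Such designs are used in simulation studies, for instance in [13]. If $Y$ has $k$ first children, population `IndRM` returns $\mathrm{PA}(Y)$ with probability exactly $2^{-k}$. In the following example, no method that assumes only the local model of [11] can avoid the ambiguity.

**Example 1 (Witnesses without genericity).** Let $Y=E_0-1$ and $D_i=b_iY+E_i-1$ for $i=1,\dots,k$, with all $b_i\neq0$. The model is faithful: given any set of children, any two remaining variables have nonzero conditional covariance.

If all $b_i>0$, the law of $Y$ given a nonempty set $S$ has support $[-1,\min_{D_i\in S}(D_i+1)/b_i]$. The length of this interval varies, so every nonempty $S$ has a witness.

On each of the other $2^k-1$ orthants, some coefficient is negative, say $b_1=-a<0$. Then (1) gives
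$$Y=\max\Big\{-1,-\frac{D_1+1}{a}\Big\}+\frac{E'}{1+a},\qquad E'\perp\!\!\!\perp D_1,$$
with $E'$ standard exponential. The same distribution thus arises from an additive-noise model in which $Y\to D_1$ is reversed. That graph is Markov equivalent to the original, so the second model is faithful too.

Both models satisfy [11, Setting 1], with parent sets $\emptyset$ and $\{D_1\}$. At every sample size, any estimator errs with probability at least $1/2$ in one of them. The example also shows that the analyticity hypothesis of [11, Proposition 3.4] cannot be dropped, even for linear non-Gaussian models.

### 3.2 Nonlinear target mechanisms

The same two laws are exceptional when only the propagation of $Y$ to its descendants is linear.

**Proposition 3.4.** *Consider an acyclic SCM with independent noises in which the vector $X$ of non-target non-descendants of $Y$ has arbitrary mechanisms. Let*
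$$Y:=f(\mathrm{PA}(Y))+\sigma\epsilon,\qquad V_j:=a\,b_{jY}Y+\sum_{k\in\mathrm{Desc}(Y)}b_{jk}V_k+g_j(X,N_j)\quad(j\in\mathrm{Desc}(Y)),$$
*where only $(a,\sigma)\in\mathbb R\times(0,\infty)$ varies. Assume that $V$ is square integrable and has a density for all $(a,\sigma)$, that $\epsilon$ has a BV density, and that $Y$ has nonzero total effect on each descendant when $a=1$.*

*If $\epsilon$ is neither Gaussian nor exponential, the no-backward condition holds for a.e. $(a,\sigma)$. If $\epsilon$ is Gaussian or exponential, then for every $f$ there is a model of this form with a single descendant that violates the condition for all $a,\sigma>0$.*

## 4 Rigidity of Additive Directions

Let $Z\in\mathbb R^q$ have density $p$, and let $v\neq0$. The *$v$-slices* of $Z$ are its conditional laws on lines parallel to $v$. Their densities are proportional to $t\mapsto p(z+tv)$, and they are defined up to translation. "Almost all slices" refers to the law of the line through $Z$.

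We call $v$ *additive* if almost all $v$-slices are translates of one law. We call $v$ *Gaussian*, or *exponential*, if almost all $v$-slices are of that type, with parameters that may depend on the line. Directions are counted up to scalar multiples.

In these terms, $r_S\perp\!\!\!\perp S$ says that the coordinate vector $e_Y$ is additive for $V_{\bar S}$. Changing a coefficient out of $Y$ shears $V_{\bar S}$. Many coefficients with an independent residual therefore yield one distribution with many additive directions.

**Theorem 4.1 (Planar rigidity).** *Let $Z=Z'+Nu\in\mathbb R^2$ be square integrable with density $p$, where $u\ne0$ and $N$ is independent of $Z'$ with a BV density.*

*(i) All but countably many additive directions are Gaussian or exponential.*

*(ii) There are uncountably many additive directions if and only if $Z$ is Gaussian or*
$$p=c\,e^{-\ell}\,\mathbf 1_K\quad\text{a.e.},\tag{2}$$
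*where $\ell$ is linear, $K$ is open, and $K+\mathcal C\subseteq K$ for a closed convex cone $\mathcal C$ spanned by two linearly independent vectors.*

The next lemma is the form needed for graphs. Its last two parts transfer the type of the slices to the direction in which an individual noise acts.

**Lemma 4.2.** *Let $Z=Z'+Nu\in\mathbb R^q$ be square integrable with a density, where $N$ has a density and is independent of $Z'$. Let $e,d$ be linearly independent, with $0\neq u\in\operatorname{span}(e,d)$.*

*(i) If the density of $N$ is BV and $e-td$ is additive for all $t$ in a measurable set $A$, then $e-td$ is Gaussian or exponential for a.e. $t\in A$.*

*(ii) If $e-td$ is Gaussian for infinitely many $t$, then $u$ is Gaussian.*

*(iii) If $e-td$ is additive and exponential for two values of $t$, then $u$ is exponential.*

## 5 Discussion and Future Work

Under the assumptions of Theorem 3.2, residual independence is determined almost everywhere by the graph, the noise laws and the signs of the coefficients. The all-or-nothing behavior behind the witness method thus survives on each orthant without analyticity. Exponential noise is the only case in which the answer differs between orthants.

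Our results concern populations and give no finite-sample margins. Bounded variation enters only through Theorem 4.1, and we do not know whether it can be removed. We also do not classify models whose descendants respond nonlinearly to $Y$.

## A Proofs

We use three classical facts.

- *Cramér's theorem* [4]: if a sum of two independent real variables is Gaussian, each summand is Gaussian or constant.
- *Banach's indicatrix theorem* (see [1]): a Lipschitz function on a compact interval takes almost every value only finitely often.
- *Chain rule* [1]: the usual formula holds, as an identity of measures, for a $C^1$ function of continuous BV functions of one variable.

### A.1 Gaussian and exponential directions

**Lemma A.1.** *Let $\mathcal C$ be a cone as in Theorem 4.1. Let $P\subseteq\mathbb R^2$ be measurable, with neither $P$ nor its complement null. Suppose that $P+z\subseteq P$ up to a null set for each $z\in\mathcal C$. Then $P$ agrees a.e. with an open set $K$ satisfying $K+\mathcal C\subseteq K$.*

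*For $v$ in the interior of $\mathcal C$, the function $h_v(z)=\sup\{t:z-tv\in K\}$ is finite and Lipschitz. Moreover, $h_v(z+tv)=h_v(z)+t$ and $K=\{h_v>0\}$, and on $K$ the function $h_v$ is within constant factors of the distance to $\partial K$.*

*Proof.* By Fubini's theorem, a.e. $z\in P$ satisfies $z+\mathcal C\subseteq P$ up to a null set. Let $K$ be the union of the interiors of these translates. Countably many of them cover $K$, so $K\subseteq P\subseteq\overline K$ up to null sets. Clearly $K+\mathcal C\subseteq K$, which gives $K=\{h_v>0\}$. The translation identity holds by definition.

Choose $L$ such that $w+L|w|v\in\mathcal C$ for all $w$. Then $h_v(z+w)+L|w|\ge h_v(z)$. Since $K$ is neither empty nor the plane, $h_v$ is finite and Lipschitz. Hence $\partial K=\{h_v=0\}$, which meets each line parallel to $v$ once and is null. On $K$ we have $h_v/L\le\operatorname{dist}(\cdot,\partial K)\le|v|h_v$. □

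**Lemma A.2.** *Let $p$ be a probability density on $\mathbb R^2$.*

*(a) If infinitely many directions are Gaussian, then $p$ is Gaussian.*

*(b) If two directions are additive and exponential, then $p$ has the form (2).*

*Proof.* (a) Use two of the directions as coordinate axes. Up to null sets, $\{p>0\}$ is invariant under translations along both axes, so $p>0$ a.e. The function $\log p$ is a.e. quadratic in each coordinate separately. Interpolating at three suitable values of one coordinate shows that it is a.e. a polynomial, as for the conditionally normal densities of [7]. If its degree exceeded two, its leading homogeneous part would vanish in infinitely many directions, which is impossible.

(b) Orient the two directions $v,v'$ along the tails of their slices, and let them span $\mathcal C$. Let $\ell$ be the linear function for which $\ell(v)$ and $\ell(v')$ are the two rates. Put $\tilde p=pe^\ell$ and $P=\{p>0\}$.

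For each $w\in\mathcal C$ we have $\tilde p(z+w)=\tilde p(z)$ for a.e. $z\in P$. This holds along $v$ and $v'$ by assumption, and for general $w$ by composition. Thus, for a.e. $z\in P$, the function $\tilde p$ equals $\tilde p(z)$ a.e. on $z+\mathcal C$. Any two translates of $\mathcal C$ overlap in positive measure, so $\tilde p$ is a.e. constant on $P$. Now apply Lemma A.1. □

**Lemma A.3.** *Let $Z=Z'+Nu$ have a density of the form (2), where $u\neq0$ and $N$ has a density and is independent of $Z'$. Then $u$ is exponential.*

*Proof.* If $u\in\mathcal C\cup(-\mathcal C)$, each line parallel to $u$ meets $K$ in the empty set, a half-line or a full line. Integrability excludes full lines almost everywhere, and the claim follows.

Otherwise, after rescaling $u$ and $N$, choose linear coordinates $(s,w)$ with $u=(1,0)$ and $\mathcal C=\{|s|\le w\}$. Then $K=\{w>g(s)\}$ for a 1-Lipschitz function $g$. Reflecting $s$ if necessary, assume $\lambda:=\ell(u)\ge0$. Put $F_w=\{s:g(s)<w\}$. For a.e. $w$ with $F_w\ne\emptyset$, the following hold.

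- The function $e^{-\lambda s}\mathbf 1_{F_w}(s)$ is integrable and is the convolution of a finite positive measure with the law of $N$.
- The level set $\{g=w\}$ is locally finite, by Banach's theorem.
- The number $w$ is not a local maximum value of $g$, since there are only countably many such values.

Consider only these $w$. Each $F_w$ is bounded below, by integrability and the inclusion $F_w+[-1,1]\subseteq F_{w'}$ for $w'\ge w+1$. It therefore has a leftmost component $(\alpha_w,\alpha_w+L_w)$. If $L_w=\infty$, the slice is exponential. If $L_w<\infty$, the last two properties show that this component is followed by a gap of positive length. It suffices to prove that $L_w<\infty$ for only countably many $w$.

Suppose not. Pass to an uncountable family whose leftmost components contain a common rational point and whose gaps have length at least some $\delta>0$. On this family $L_w$ is strictly increasing, because $\overline{F_w}\subseteq F_{w'}$ for $w<w'$. Choose a member $w^*$ and decrease $\delta$ so that the set $\mathcal L$ of lengths $L_w<L_{w^*}-\delta$ in the family is uncountable.

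Multiply the convolution identities by $e^{\lambda s}$ and translate. We obtain
$$\mathbf 1_{F_w-\alpha_w}(s)\,ds=\eta_w*\pi,$$
where $\eta_w$ and $\pi$ are locally finite positive measures on $[0,\infty)$. The measure $\pi$ has no atoms, does not depend on $w$, and has $0$ in its support. In particular, $\eta_w$ has no mass in $(L_w,L_w+\delta)$.

Put $\eta=\eta_{w^*}$ and $Q(s)=\eta((-\infty,s])$. Commutativity of convolution gives
$$\eta_w*\mathbf 1_{F_{w^*}-\alpha_{w^*}}=\eta*\mathbf 1_{F_w-\alpha_w}\quad\text{a.e.}$$
For $L_w\in\mathcal L$, right-continuity turns this into
$$\eta_w((-\infty,s])=Q(s)-Q(s-L_w)\qquad\text{for all }s<L_w+\delta.\tag{3}$$
The jump of (3) at $L_w$ gives $\eta(\{L_w\})\ge\eta(\{0\})$. Since $\mathcal L$ is uncountable, $\eta(\{0\})=0$.

The left side of (3) is constant on the gap. Hence, for every $L\in\mathcal L$, the restriction of $\eta$ to $(L,L+\delta)$ is the translate of its restriction to $(0,\delta)$. The set $\mathcal L$ contains arbitrarily close pairs, so $\eta|_{(0,\delta)}$ has arbitrarily small periods. It is therefore $c$ times Lebesgue measure for some $c\ge0$.

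It follows that $\eta*\pi$ has density $c\,\pi([0,s])$ on $(0,\delta)$, which tends to zero as $s\downarrow0$. But this density equals one a.e. on $(0,\delta)$, a contradiction. □

**Lemma A.4.** *Let $T,T'$ be real random variables.*

*(a) If $T+tT'$ is Gaussian for infinitely many $t$, then $(T,T')$ is jointly Gaussian.*

*(b) If $T'$ is nonconstant and independent of $T$, and $T+tT'$ is exponential for infinitely many $t$, then $T$ is constant and $T'$ is exponential.*

*Proof.* In both cases, two values of $t$ show that the joint moment generating function is finite near zero. Each cumulant $\kappa_r(T+tT')$ is a polynomial in $t$.

In (a), these polynomials vanish identically for $r\ge3$, so all joint cumulants of those orders vanish.

In (b), every exponential law satisfies $\kappa_3^2=4\kappa_2^3$. Hence
$$\big(\kappa_3(T)+t^3\kappa_3(T')\big)^2=4\big(\kappa_2(T)+t^2\kappa_2(T')\big)^3$$
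identically in $t$. The coefficient of $t^4$ gives $\kappa_2(T)\kappa_2(T')^2=0$, so $T$ is constant. □

### A.2 Proof of Theorem 4.1

Choose coordinates with $u=(0,1)$, and write $Z=(T,W+N)$ with $(T,W)$ independent of $N$. Every direction other than $u$ has the form $v_a=(1,-a)$. Its slices are the laws of $T$ given $X_a=W+N+aT$.

Let $A$ be the set of $a$ for which $v_a$ is additive. For $a\in A$, let $\chi_a$ be the characteristic function of the centered slice law. Call $a\in A$ *regular* if it is not isolated in $A$ and $W+aT$ has no atoms. The law of $(T,W)$ has no atoms, so it charges only countably many lines. Thus all but countably many points of $A$ are regular.

**Step 1: a differential identity.** Let $\nu$ be a BV density of $N$. It is bounded, vanishes at infinity, and has countably many discontinuities. For $|g(y)|\le C(1+y^2)$, define
$$I_a[g](x)=\mathbb E\big[g(T)\,\nu(x-W-aT)\big].$$
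This function is BV, and $\int\varphi\,I_a[g]\,dx=\mathbb E[g(T)\varphi(X_a)]$ for bounded measurable $\varphi$.

Fix a regular $a$. For each $x$, the variable $x-W-aT$ almost surely avoids the discontinuities of $\nu$. By dominated convergence, $(a',x')\mapsto I_{a'}[g](x')$ is continuous at every point $(a,x)$. Hence $I_a[g]$ is continuous, and $I_{a'}[g]\to I_a[g]$ locally uniformly as $a'\to a$.

For $g\in\{1,y,e^{i\xi y}\}$ we also have
$$\|I_{a'}[g]-I_a[g]\|_1\le|a'-a|\,\mathrm{TV}(\nu)\,\mathbb E|Tg(T)|,\qquad \frac{I_{a'}[g]-I_a[g]}{a'-a}\longrightarrow-\partial I_a[yg].\tag{4}$$
Here $\mathrm{TV}$ is total variation, and $\partial$ is the derivative in $x$, taken as a measure. Against smooth compactly supported $\varphi$, the limit follows by differentiating $\mathbb E[g(T)\varphi(X_a)]$. The $L^1$ bound extends it to continuous compactly supported $\varphi$.

Put $n=I_a[1]$ and, on $\{n>0\}$, put $m=I_a[y]/n$. Write $\chi=\chi_a$, and let $\theta>0$ be the slice variance. Additivity and continuity give, on $\{n>0\}$,
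$$I_a[y^2]=n(m^2+\theta),\qquad I_a[e^{i\xi y}]=ne^{i\xi m}\chi,\qquad I_a[ye^{i\xi y}]=ne^{i\xi m}(m\chi-i\chi').$$
Let $\Psi(n,j,\Phi)=\Phi e^{-i\xi j/n}/n$. For $a'\in A$,
$$\chi_{a'}(\xi)=\Psi\big(I_{a'}[1],I_{a'}[y],I_{a'}[e^{i\xi y}]\big)\quad\text{a.e. on }\{I_{a'}[1]>0\}.$$
Take difference quotients along $A$ on a compact interval in $\{n>0\}$. Uniform convergence and the bound in (4) make the Taylor remainder of $\Psi$ tend to zero in $L^1$. The difference quotients of $\chi_{a'}(\xi)$ are constant in $x$, so they have a limit $\dot\chi(\xi)$, and
$$\dot\chi\,dx=\frac{e^{-i\xi m}}{n}\dot\Phi-\frac{\chi}{n}\big(\dot n+i\xi(\dot j-m\dot n)\big).$$
Here $\dot n,\dot j,\dot\Phi$ are the three limits in (4). The chain rule gives
$$\begin{aligned}
\dot n/n&=-\partial m-m\,\partial\log n,\\
(\dot j-m\dot n)/n&=-m\,\partial m-\theta\,\partial\log n,\\
e^{-i\xi m}\dot\Phi/n&=-(m\chi-i\chi')(\partial\log n+i\xi\,\partial m)-\chi\,\partial m.
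\end{aligned}$$
Substituting, we obtain on $\{n>0\}$
$$\dot\chi\,dx=\alpha\,\partial\log n+\beta\,\partial m,\qquad \alpha=i(\chi'+\theta\xi\chi),\quad\beta=-\xi\chi'.\tag{5}$$

**Step 2: the slices are Gaussian or gamma.** The continuous function $n$ tends to zero at both ends of each component of $\{n>0\}$. Integrate (5) between two distinct points of a component at which $n$ has the same value. This gives $\dot\chi=\gamma\beta$ for a real constant $\gamma$. Integrating between points at which $n$ differs then gives $\alpha=\mu\beta$ for a real constant $\mu$. Since $\beta\not\equiv0$, we have on each component
$$m(x)=\gamma x-\mu\log n(x)+\text{const}.\tag{6}$$
The equation $\alpha=\mu\beta$ reads
$$(1-i\mu\xi)\chi'=-\theta\xi\chi,\qquad\chi(0)=1.$$
If $\mu=0$, the slice law is Gaussian. Otherwise $\chi(\xi)=e^{-i\kappa\mu\xi}(1-i\mu\xi)^{-\kappa}$ with $\kappa=\theta/\mu^2$. This is a centered gamma law with signed scale $\mu$ and shape $\kappa$.

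**Step 3: the shape is one.** Suppose that four regular values have $\mu>0$ and $\kappa\neq1$. Let the two outer directions span $\mathcal C$, and denote the two inner ones by $v^{(1)},v^{(2)}$. The outer slices are positive exactly on forward half-lines, so Lemma A.1 applies to $\{p>0\}$. It provides $K$ and functions $h_1,h_2$ for the inner directions.

Fix an inner direction $v^{(i)}=v_a$, and use the values $(y,x)$ of $(T,X_a)$ as coordinates. Then $h_i=y-g(x)$ with $g$ Lipschitz on $\mathbb R$, and $m=g+\kappa\mu$ on $\{n>0\}$. By (6), $\log n$ would stay bounded near any finite endpoint of a component, where $n$ must vanish. Hence $n>0$ on all of $\mathbb R$, and
$$n(x)\propto e^{(\gamma x-g(x))/\mu}.\tag{7}$$
Multiplying by the gamma density cancels $g$ in the exponent. For linear functions $\ell_1,\ell_2$ we therefore have, a.e. on $K$,
$$p=c_1e^{-\ell_1}h_1^{\kappa_1-1}=c_2e^{-\ell_2}h_2^{\kappa_2-1}.$$
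The second equality holds throughout $K$ by continuity.

For $z_0\in K$, both $h_i$ are bounded away from zero on $z_0+\mathcal C$ and grow at most linearly. Thus $\ell_1-\ell_2$ grows at most logarithmically on that cone, so $\ell_1=\ell_2$. The functions $h_1,h_2$ are comparable and unbounded on $K$, so $\kappa_1=\kappa_2$. As this shape differs from one, $h_1=ch_2$ on $K$ for some $c>0$.

Consequently $h_1(z+tv^{(2)})=h_1(z)+ct$ for $z\in K$ and $t\geq0$. Translation along $v^{(1)}$ extends this identity to all $z$, and hence to all $t$. So $h_1$ is affine. By (7), the corresponding density $n$ is log-affine on $\mathbb R$, which contradicts integrability.

The same argument applied to $-Z$ treats $\mu<0$. Hence at most six regular values give slices that are neither Gaussian nor exponential. This proves (i).

For (ii), necessity follows from (i) and Lemma A.2. Conversely, every direction of a Gaussian vector is additive. Under (2), every line parallel to an interior vector $v$ of $\mathcal C$ meets $K$ in a half-line, and the slice is exponential with rate $\ell(v)$. □

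### A.3 Proof of Lemma 4.2

Condition on the plane through $Z$ parallel to $\operatorname{span}(e,d)$. This plane is a function of $Z'$, so $N$ keeps its law and remains independent of $Z'$. Almost every conditional law is square integrable and has a planar density, and its slices are slices of $Z$.

For (ii), fix a countably infinite set of suitable $t$ and apply Lemma A.2(a) in almost every plane. For (iii), apply Lemmas A.2(b) and A.3 in almost every plane.

For (i), let $\rho_t$ be the common centered slice law for $t\in A$. For each such $t$, almost every plane has $e-td$ as an additive direction with centered slice law $\rho_t$. This property is jointly measurable in $t$ and the plane, since it can be checked on the characteristic functions of the centered slices at rational arguments. By Fubini's theorem, some plane satisfying the hypotheses of Theorem 4.1 has the property for a.e. $t\in A$. Theorem 4.1(i), applied in that plane, shows that almost all $\rho_t$ are Gaussian or exponential. □

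### A.4 Proof of Theorem 3.2

Sufficiency is Lemma 3.1. For necessity, discard the null set of $B$ on which an edge coefficient, or the total effect of some node on one of its descendants, vanishes.

For $\bar S\subseteq O\subseteq\mathrm{An}(\bar S)$, write
$$Z=V_O=\sum_jN_jM_j,$$
where $M_j\in\mathbb R^O$ is the vector of total effects of $N_j$. Then $M_j\ne0$ for $j\in\mathrm{An}(\bar S)$. Let $e_k$ be the coordinate vector of $k$, with $e_k=0$ if $k\notin O$. We use three moves in parameter space, each indexed by $|t|<1/2$.

- **(M1)** For an edge $k\to j$, add $t$ to $b_{jk}$. Then $Z$ becomes $Z+tV_kM_j$, while $V_k$ and $M_j$ are unchanged.
- **(M2)** Multiply all coefficients out of $k$ by $1+t$. Then $Z$ becomes $Z+tV_k(M_k-e_k)$. The variable $V_k$ is unchanged, and $M_k-e_k$ is multiplied by $1+t$.
- **(M3)** For $j\in O$, multiply the coefficients out of $j$ by $1+t$ and divide those into $j$ by $1+t$. After coordinate $j$ is rescaled by $1+t$, the vector $Z$ becomes $Z+tN_jM_j$, and $M_j$ is multiplied by $1+t$.

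*Return principle.* If $\Theta$ is a measurable parameter set, then for a.e. $B\in\Theta$, each move sends $B$ into $\Theta$ for a set of $t$ of positive measure.

Indeed, suppose that the set $\Theta'\subseteq\Theta$ of exceptions for one move had positive measure. The move is affine in $B$, continuous in $t$, and the identity at $t=0$. Thus $\Theta'$ overlaps its preimage in positive measure for all small $t$. By Fubini's theorem, some point of $\Theta'$ returns to $\Theta'$ for a set of $t$ of positive measure, a contradiction.

*Shears.* Let $j\in\mathrm{An}(\bar S)$ and $k\in\mathrm{Fa}(j)\cap O$. If $j\neq k$, use (M1) and put $d=M_j$. If $j=k$, use (M2) and put $d=M_k-e_k$. In both cases $d_k=0$, and $Z$ becomes $Z+tZ_kd$. Therefore
$$\text{the $e_k$-slices after the move are the $(e_k-td)$-slices before it.}\tag{8}$$
Either $d=0$ and $M_j=e_k$, or $e_k,d$ are linearly independent and their span contains $M_j$. In the second case, Lemma 4.2 applies with $u=M_j$ and $N=N_j$. This case occurs for $O=\bar S$, $k=Y$ and every $j\in C_S$, because $S$ contains a descendant of $Y$.

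Partition the set of $B$ with $r_S\perp\!\!\!\perp S$ into $\Theta_G$, $\Theta_E$ and $\Theta_0$, according to whether $r_S$ is Gaussian, exponential or neither. These sets are measurable, because the density of $V_{\bar S}$ is jointly measurable in $B$ and its argument.

**Step 1: $\Theta_0$ is null.** Otherwise, take $O=\bar S$, $k=Y$, and a node $j\in C_S$ whose noise has a BV density. By the return principle and (8), some $B\in\Theta_0$ has a positive-measure set of $t$ for which $e_Y-td$ is additive but neither Gaussian nor exponential. This contradicts Lemma 4.2(i).

**Step 2: (Exp) holds a.e. on $\Theta_E$.** Take $O=\bar S$ and fix $j\in C_S$. The return principle, (8) and Lemma 4.2(iii) show that $M_j$ is an exponential direction of $Z$ on a full-measure subset of $\Theta_E$.

Apply the return principle to this subset with (M3), and put $Z'=Z-N_jM_j$. For a.e. $B\in\Theta_E$, the direction $M_j$ is then exponential for $Z'+\sigma N_jM_j$ along a sequence of distinct $\sigma>0$.

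Choose a linear functional $\phi$ with $\phi(M_j)=1$, and condition on the line $Z+\mathbb RM_j=Z'+\mathbb RM_j$. The slices are the conditional laws of $\phi(Z')+\sigma N_j$, whose summands are independent. By Lemma A.4(b), $N_j$ is exponential and $\phi(Z')$ is determined by the line. Hence $N_j=\phi(Z)-\phi(Z')$ is a function of $V_{\bar S}$.

But $N_j=V_j-\sum_kb_{jk}V_k$ with nonzero coefficients, and $V$ has a joint density. This forces $\mathrm{Fa}(j)\subseteq\bar S$.

These conclusions hold for all $j\in C_S$, so (1) applies. If two of the $\lambda_j$ had opposite signs, (1) would have bounded support and could not be exponential. Thus (Exp) holds.

**Step 3: if $\Theta_G$ has positive measure, then (Gauss) holds.** In this step, every statement about a direction is meant for a.e. $B\in\Theta_G$. Let $j\in\mathrm{An}(\bar S)$ and $k\in\mathrm{Fa}(j)$. We prove three implications.

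(a) *If $k\in O$ and $e_k$ is Gaussian for $V_O$, then so is $M_j$.* This is immediate if $d=0$. Otherwise it follows from the return principle, (8) and Lemma 4.2(ii).

(b) *If $k\notin O$ and $M_j$ is Gaussian for $V_O$, then $e_k$ is Gaussian for $V_{O\cup\{k\}}$.* Use (M1) if $k\ne j$ and (M2) if $k=j$. Either move replaces $Z$ by $Z+tV_kM_j$ and preserves both the direction of $M_j$ and the line $Z+\mathbb RM_j$. By the return principle, $\phi(Z)+tV_k$ is conditionally Gaussian given this line for a sequence of distinct $t$, with $\phi$ as in Step 2. By Lemma A.4(a), the pair $(\phi(Z),V_k)$ is conditionally jointly Gaussian. Conditioning further on $\phi(Z)$ shows that $V_k$ is Gaussian given $Z$. This law is nondegenerate because $V$ has a density.

(c) *If $M_j$ is Gaussian for $V_O$, then $N_j$ is Gaussian.* Each $M_j$-slice has the law of $N_j$ as a convolution factor, so Cramér's theorem applies.

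Now let $j\in J_S$. By Definition 2.1, there is a sequence
$$Y=k_0,\ j_0,\ k_1,\ j_1,\ \dots,\ k_r,\ j_r=j$$
with $j_i\in\mathrm{An}(\bar S)$, $k_i\in\mathrm{Fa}(j_i)\setminus S$ and $k_{i+1}\in\mathrm{Fa}(j_i)$. In a shortest such sequence the $k_i$ are distinct.

The direction $e_Y$ is Gaussian for $V_{\bar S}$. Apply (a) and (b) alternately, with $O_i=S\cup\{k_0,\dots,k_i\}$. This shows that $M_j$ is Gaussian for $V_{O_r}$, and (c) shows that $N_j$ is Gaussian. Hence (Gauss) holds. □

### A.5 Proof of Proposition 3.4

Let $S$ contain a descendant. Solving the downstream equations gives $S=W+aY\tau$ with $\tau\ne0$. The pair $(f(\mathrm{PA}(Y)),W)$ does not depend on $(a,\sigma)$ and is independent of $\epsilon$. Put
$$Z_\sigma=\big(f(\mathrm{PA}(Y))+\sigma\epsilon,\ W\big).$$
This vector is an invertible linear image of $(Y,S)$, and $r_S\perp\!\!\!\perp S$ holds exactly when $(1,-a\tau)$ is additive for $Z_\sigma$.

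Suppose that this happens on a set of $(a,\sigma)$ of positive measure. Then, for infinitely many $\sigma$, it happens on a set of $a$ of positive measure. For each such $\sigma$, apply the three parts of Lemma 4.2 with $e=u=(1,0)$ and $d=(0,\tau)$. The direction $u$ is then Gaussian or exponential for $Z_\sigma$. Its slices are the laws of $f(\mathrm{PA}(Y))+\sigma\epsilon$ given $W$.

If these slices are Gaussian for one $\sigma$, then $\epsilon$ is Gaussian by Cramér's theorem. Otherwise they are exponential for infinitely many $\sigma$, and $\epsilon$ is exponential by Lemma A.4(b). There are finitely many sets $S$, so the first claim follows.

For the second claim, let $D=-aY+N$, where $N$ is an independent copy of $\epsilon$. Conditioning on $S=\mathrm{PA}(Y)\cup\{D\}$ is the same as conditioning on $\mathrm{PA}(Y)$ and $-a\sigma\epsilon+N$, and $\mathrm{PA}(Y)$ is independent of $(\epsilon,N)$. For $a,\sigma>0$, the two-variable model $(\sigma\epsilon,\,-a\sigma\epsilon+N)$ satisfies (Gauss) or (Exp). Lemma 3.1 therefore gives $r_S\perp\!\!\!\perp S$. □
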